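# MINIMAX COVARIANCE ESTIMATION IN AUTOREGRESSIVE PROCESSES WITH PARTIAL OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how accurately the covariance matrices of a vector autoregressive (VAR) process can be recovered when its entries are randomly lost and corrupted by noise. Existing guarantees multiply a penalty for missing data by a penalty for temporal dependence. We first separate the two penalties. We then use the unknown dynamics to pool many lags and to impute lost entries, which reduces the error further. A matching lower bound determines the minimax operator norm error up to absolute constants, jointly in the dimension, sample size, sampling rate, stability margin, noise level and confidence, provided the memory of the process is at most exponential in the dimension. The rate has a regime in which the error decays as the inverse cube root of the sample size. A polynomial-time estimator attains it up to logarithmic factors.

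***Index Terms*—** covariance estimation, autoregressive processes, missing data, minimax rates, subspace identification

## 1. INTRODUCTION

Sensor networks often report only a small fraction of their readings. If the monitored system has long memory, its record contains few independent samples, but a lost reading can be partly inferred from other readings. The cost of missing data depends on the balance between these two effects.

We examine this balance for the stationary VAR process
$$x_{t+1}=Ax_t+w_t\in\mathbf R^n,\qquad w_t\overset{\rm iid}{\sim}\mathcal N(0,Q_w),\qquad 1\le t\le T,\tag{1}$$
where $A$ and $Q_w$ are unknown, $\|A\|_2\le\sigma<1$ and $\|Q_w\|_2\le1$. We call $\tau=1/(1-\sigma)$ the *memory*. Each entry is seen with probability $\rho$, in Gaussian noise whose covariance has norm $\nu$. The target is $\Sigma^k=\mathbb E[x_tx_{t+k}^\top]$.

Rao, Javidi, Eldar and Goldsmith [1, Theorem 1] analyse a reweighted sample covariance. To leading order, their operator norm bound at confidence $1-\delta$ is a constant times
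$$\frac{\max(\tau^2,\nu)}{\rho}\sqrt{\frac{n\log(n/\delta)}{T-k}}.\tag{2}$$
Their entrywise bound is (2) divided by $\sqrt n$.

### 1.1. Contribution

We replace (2) by the optimal rate. Let $\phi(a)=\min(a,a^{2/3})$ and
$$N=\frac{\min(\tau,1/\rho)+\nu}{\rho},\qquad R(N,d)=\min\left\{\tau,\ \tau^{3/2}\sqrt{\frac dT}+\phi\Big(N\sqrt{\frac dT}\Big)\right\}.\tag{3}$$
Our main result, Theorem 2, estimates any $\Sigma^k$ with error of order $R(N,n+\log(\tau/\delta))$. It places no condition on $T$ or on the conditioning of $Q_w$. Theorem 3 shows that no estimator of $\Sigma^0$ or $\Sigma^1$ improves on the order $R(N,n+\log(1/\delta))$.

One consequence is that, without observation noise, sampling at any rate $\rho\ge\tau^{-3/4}$ is as good as full observation up to constants. At $\rho=\tau^{-3/4}$ the factor $\tau^{11/4}$ in (2) becomes $\tau^{3/2}$. The estimator of [1] cannot attain this. We also improve the entrywise bound of [1] (Theorem 1) and give a polynomial-time variant (Theorem 4).

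### 1.2. Related Work

The closest works are [1] and its sequel [2], which gives lower bounds and order-optimal estimators for compressive measurements. For independent samples with missing entries, Lounici [3] proved a lower bound of order $\rho^{-1}\sqrt{n/T}$ and Abdalla [4] attained it without logarithms, both in terms of effective rank. Our rate reduces to this one when $\tau$ and $\nu$ are bounded. Han and Li [5] bound sample autocovariances of fully observed dependent data.

Later work on partially observed VAR processes targets $A$. Jalali and Willett [6] and Dalle and De Castro [7] treat sparse $A$, and Ruwanpathirana, Tyagi and Wang [8] treat convex constraints. The bounds in [7, 8] again multiply powers of the memory and of $1/\rho$. The upper and lower bounds of [7] contain $\tau^2$ and $\tau^{-3/2}$ respectively, and its authors suspect that these factors are suboptimal. To our knowledge, the joint dependence of the covariance error on $\tau$, $\rho$ and $\nu$ has not been determined before.

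Several of our tools are adapted from earlier work. These are medians of means [9], subspace identification [10, 11], augmented inverse probability weighting [12], expansion in past innovations [13], and Blaschke product bounds on matrix powers [14]. The polynomial-time variant uses Minsker's matrix mean estimator and his idea of recentring it [15].

Section 2 sets out the model. Section 3 gives the estimators and their guarantees, Section 4 the lower bound, and Section 5 the polynomial-time variant. All proofs are in the appendices.

**Notation** The operator, Frobenius, nuclear and entrywise maximum norms are $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$. The Euclidean norm is $\|\cdot\|$, and $\langle B,B'\rangle=\mathrm{Tr}(B^\top B')$. For a random vector, $\mathrm{sd}(X)=\|\mathrm{Cov}X\|_2^{1/2}$, which obeys the triangle inequality. The letters $C,c$ denote positive absolute constants that may change between lines. We set $m=1/\rho$ and $\Sigma^{-k}=(\Sigma^k)^\top$, and take $0<\delta\le1/2$.

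## 2. PROBLEM DESCRIPTION

The process (1) is stationary, so for $k\ge0$
$$\Sigma^0=A\Sigma^0A^\top+Q_w,\qquad\Sigma^k=\Sigma^0(A^k)^\top,\qquad\|\Sigma^k\|_2\le\tau\sigma^k.$$
The bound $\|Q_w\|_2\le1$ only fixes the units, and $Q_w$ may be singular. The observations are
$$z_t=P_t(x_t+v_t),\qquad v_t\overset{\rm iid}{\sim}\mathcal N(0,Q_v),\qquad\nu=\|Q_v\|_2.$$

The coordinates are partitioned into known groups $g$ with coordinate projections $\Pi_g$, and $P_t=\sum_gp_{t,g}\Pi_g$. The multipliers $p_{t,g}\in[0,p_u]$ are independent, their laws do not depend on $t$, and $\mathbb Ep_{t,g}\ge\rho p_u$. The processes $w$, $v$ and $p$ are independent of each other.

The model includes the following cases from [1].

- **Scenario 1:** entries are seen independently with probability $\rho$.
- **Scenario 2:** the probabilities differ between coordinates and are at least $\rho$.
- **Scenario 3:** the whole vector is seen with probability $\rho$.
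- **Scenario 4:** entries undergo bounded fading, which we take to be independent between sensors.

As in [1], $Q_v$ and the first two moments of the multipliers are known. Our estimators also use $\sigma$, $\rho$, $\delta$ and the bound on $Q_w$. We say that $P_t$ is *recorded* if the estimator sees it, as it does in Scenarios 1–3.

## 3. ESTIMATING THE COVARIANCE MATRICES

### 3.1. Basic Estimator

We cut time into *blocks* of length $4\ell$. A *segment* consists of $K$ consecutive blocks. Let $L=\lceil C_0m\rceil$, and let $W=(W_1,\dots,W_L)$ be the matrices of a linear predictor. The absolute constants $C_0,C_1,C_2\ge1$ are fixed in Appendices A and B.

Within a block, number the times $1,\dots,4\ell$, put $y_t=0$ for $t\le0$, and compute
$$\hat x_t=\sum_{j=1}^LW_jy_{t-j},\qquad y_t=\hat x_t+(\mathbb EP_t)^{-1}(z_t-P_t\hat x_t).\tag{4}$$
If $W=0$, then $P_t$ need not be recorded. With $\kappa_g=\mathrm{Var}(p_{t,g})/(\mathbb Ep_{t,g})^2$, define
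$$D_t=\sum_g\frac{\kappa_g}{1+\kappa_g}\Pi_g(y_t-\hat x_t)(y_t-\hat x_t)^\top\Pi_g,$$
$$S^k=\frac1\ell\sum_{t=\ell+1}^{2\ell}\left[y_ty_{t+k}^\top-\mathbf 1(k=0)(D_t+Q_v)\right],\qquad0\le k\le2\ell.$$
The matrix $S^k$ is unbiased for $\Sigma^k$ whatever the predictor.

Let $\mathcal L(\Sigma)$ be an $n\times n$ matrix depending linearly on $\Sigma^0,\dots,\Sigma^{2\ell}$. Fix a $1/4$-net of the unit sphere with at most $9^n$ points. The *median estimate* of $\mathcal L(\Sigma)$ from a segment is a matrix $M$ minimizing
$$\max_{u,u'\text{ in the net}}\left|u^\top Mu'-\underset{\text{blocks}}{\mathrm{median}}\ u^\top\mathcal L(S)u'\right|.\tag{5}$$
Throughout this section, we estimate $\Sigma^k$ by zero if $\ell<C_2\tau$ or $k>\ell$.

**Theorem 1.** *Let $N_0=(\tau+\nu)/\rho$, $W=0$, $\ell=\lfloor T/(4K)\rfloor$ and $k\ge0$. For $K=\lceil\log(n^2/\delta)\rceil$, the entrywise median of the $S^k$ satisfies, with probability at least $1-\delta$,*
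$$\|\hat\Sigma^k-\Sigma^k\|_{\max}\le C(\tau^{3/2}+N_0)\sqrt{\log(n/\delta)/T}.$$
*For $K=\lceil5n+\log(1/\delta)\rceil$, the median estimate satisfies, with the same probability,*
$$\|\hat\Sigma^k-\Sigma^k\|_2\le C(\tau^{3/2}+N_0)\sqrt{(n+\log(1/\delta))/T}.$$

The factor $\tau^2/\rho$ in both bounds of [1] is thus replaced by $\tau^{3/2}+\tau/\rho$. This is not yet optimal in operator norm.

### 3.2. Refined Estimates

We call a pair $(W,H)$ *admissible* if
$$\max_j\|W_j\|_2\le\frac1L,\qquad H\ge\max\Big\{\mathrm{sd}\Big(x_t-\sum_jW_jx_{t-j}\Big)^2,\ \min(\tau,L),\ \nu,\ \frac{\tau^2}{\ell}\Big\}.$$
For example, $(0,\tau+\nu)$ is admissible. Put $\eta=\ell^{-1/2}$ and
$$\gamma(H,b)=C_1\eta\left(\tau^{3/2}+mH/\sqrt b\right).$$

#### 3.2.1. Pooling Lags

Fix an admissible pair and an integer $1\le b\le\tau$, and let $r=b+2\gamma(H,b)$. The stacked past $X_t=b^{-1/2}(x_{t-1};\dots;x_{t-b})$ has covariance $\mathcal C$ with blocks
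$$\mathcal C_{ij}=\frac{\Sigma^{i-j}}b=\frac1{2b}\sum_\omega F(\omega)e^{\mathrm i(i-j)\omega},\qquad F(\omega)=\frac1b\sum_{|k|<b}\Sigma^ke^{-\mathrm ik\omega},\tag{6}$$
where $\omega$ ranges over $\{\pi j/b:0\le j<2b\}$.

On a first segment, take median estimates of the real and imaginary parts of each $F(\omega)$. Substitute them in (6), take the real part and symmetrize to obtain $\hat{\mathcal C}$. Let $V\in\mathbf R^{nb\times n}$ hold its top $n$ orthonormal eigenvectors, and put $\bar x_t=V^\top X_t$.

On a second segment, take median estimates of $U=\mathrm{Cov}(\bar x_t)$, $G_0$ and $G_k$, where $G_j=\mathbb E[\bar x_tx_{t+j}^\top]$. Symmetrize $\hat U$ and set
$$\hat M=\hat G_0^\top(\hat U+2rI)^{-1},\qquad\hat\Sigma^k=\hat M\hat G_k.\tag{7}$$
Pooling divides the error due to missing data by $\sqrt b$ and adds a bias of order $b$. Balancing the two gives the exponent $2/3$ in (3).

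#### 3.2.2. Learning the Predictor

Running the same procedure with $b=L$ also yields a predictor. Let $W'$ minimize
$$\left\|\big(\sqrt L\,[W'_1\ \cdots\ W'_L]-\hat MV^\top\big)(\hat{\mathcal C}+rI)^{1/2}\right\|_2^2\quad\text{subject to}\quad\max_j\|W'_j\|_2\le1/L.\tag{8}$$
This is a convex problem. If an inverse or square root in (7) or (8) is undefined, the output is zero.

#### 3.2.3. The Full Estimator

Let $d=n+\log(\tau/\delta)$, $K=\lceil Cd\rceil$ with $C$ large, and $\ell=\lfloor T/(32K)\rfloor$. Form eight consecutive segments and keep the four odd-numbered ones. No segment is used twice.

1. Set $(W,H)=(0,\tau+\nu)$.
2. If $P_t$ is recorded, $\max(L,\nu)\le\tau$ and $\eta\le m^2\tau^{-5/2}$, run Section 3.2.2 and replace $(W,H)$ by $(W',169r+\nu)$.
3. Let $a=mH\eta$. If $a\le1$, return the median estimate of $\Sigma^k$. If $1<a\le\tau^{3/2}$, return (7) with $b=\lfloor a^{2/3}\rfloor$. Otherwise return zero.

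**Theorem 2.** *For all $n,T\ge1$ and each $k\ge0$, with probability at least $1-\delta$,*
$$\|\hat\Sigma^k-\Sigma^k\|_2\le C\,R\big(N,\ n+\log(\tau/\delta)\big)$$
*when $P_t$ is recorded. When it is not, the bound holds with $N_0$ in place of $N$.*

Hence error $\epsilon$ is reached with a number of time samples of order
$$\big(n+\log(\tau/\delta)\big)\left(\frac{\tau^3}{\epsilon^2}+\frac{N^2}{\max(\epsilon^2,\epsilon^3)}\right).\tag{9}$$

A sharper analysis of the estimator in [1] could not give this rate. Take Scenario 1 with $A=\sigma I$, $Q_w=I$ and $\nu=0$. Its off-diagonal entries at lag zero are $(\rho^2T)^{-1}\sum_tz_{t,i}z_{t,j}$. The summands are nonnegatively correlated, so each entry has variance at least $\tau^2/(4\rho^2T)$. Summing over one column shows that the mean squared operator norm error is at least $(n-1)\tau^2/(4\rho^2T)$.

For instance, let $\rho=1/\tau$, $\nu=0$ and $\log\tau\le n$, and let $\epsilon$ be a small fixed multiple of $\tau$. Then (2) asks for order $n\tau^4\log n$ samples, and the estimator of [1] needs at least order $n\tau^2$ in mean square. By (9), order $n\tau$ suffices.

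## 4. LOWER BOUND

**Theorem 3.** *Consider Scenario 1 with $Q_v=\nu I$, $\nu\ge0$, $n\ge6$, $\sigma\ge1/2$, $\delta\le1/8$ and $k\in\{0,1\}$. For every $T$ and every estimator $\hat\Sigma^k$ based on $(P_t,z_t)_{t\le T}$, there are $A,Q_w$ with $\|A\|_2\le\sigma$ and $\|Q_w\|_2\le1$ such that*
$$\mathbb P\Big(\|\hat\Sigma^k-\Sigma^k\|_2\ge c\,R\big(N,\ n+\log(1/\delta)\big)\Big)>\delta.$$

Theorems 2 and 3 agree up to absolute constants whenever $\tau\le e^n/\delta$. In general they differ by at most a factor $C\sqrt{1+(\log\tau)/n}$.

The term $\phi(N\sqrt{d/T})$ comes from systems in which a signal of memory $b$ shares its sensors with a persistent rotating component. That component cannot be tracked exactly from sparse samples, and it hides the signal as noise of variance $N$ would. The least favourable $b$ depends on $T$, which produces the $T^{-1/3}$ regime.

## 5. EXTENSION TO POLYNOMIAL TIME

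The net in (5) has exponential size. Every other step is linear algebra or the semidefinite program (8). Replacing (5) by spectrally truncated means costs only logarithms.

**Theorem 4.** *There is an estimator, computable in time polynomial in $n$ and $T$, for which Theorem 2 holds with $n+\log(\tau/\delta)$ replaced by $n\log^3(nT/\delta)$.*

## 6. CONCLUSION

We have found the minimax rate for the covariance of a randomly sampled VAR process in noise. The costs of dependence and of missing data add, and the dynamics limit the second cost even though they are unknown. It remains open whether the $\log\tau$ term is needed in low dimension, and whether the logarithms in Theorem 4 can be removed.

## APPENDIX A. VARIANCE WITHIN A BLOCK

Matrices $B_0,\dots,B_{2\ell}$ have *width* $b$ if at most $b$ of them are nonzero and $\sum_k\|B_k\|_*^2\le4/b$. In that case $\sum_k\|B_k\|_*\le2$. A map $\mathcal L$ has width $b$ if, for all unit $u,u'$, we can write $u^\top\mathcal L(S)u'=\sum_k\langle B_k,S^k\rangle$ with such matrices.

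**Lemma 1.** *Let $(W,H)$ be admissible and $b\le\tau\le\ell$. In one block, replace the state by any centred Gaussian sequence $x$, independent of $p$ and $v$, such that*
$$\|\mathbb Ex_sx_t^\top\|_2\le2\tau\sigma^{|s-t|},\qquad\mathrm{sd}\Big(x_t-\sum_jW_jx_{t-j}\Big)^2\le5H\ \text{ for }t>L.\tag{10}$$
*Then $\mathbb ES^k=\ell^{-1}\sum_{t=\ell+1}^{2\ell}\mathbb Ex_tx_{t+k}^\top$. Moreover, for $(B_k)$ of width $b$,*
$$\mathrm{sd}\Big(\sum_k\langle B_k,S^k\rangle\Big)\le s_0:=C\ell^{-1/2}\big(\tau^{3/2}+mH/\sqrt b\big).$$

*Proof.* Put $\zeta_{t,g}=p_{t,g}/\mathbb Ep_{t,g}-1$. Since $0\le1+\zeta_{t,g}\le m$ and $\mathbb E\zeta_{t,g}=0$, we have $1+\kappa_g\le m$ and $\mathbb E\zeta_{t,g}^4\le m^3$.

Let $e_t=x_t-\hat x_t$, $\xi_t=y_t-x_t$ and $q_t=x_t-\sum_jW_jx_{t-j}$, with all sequences zero at times $t\le0$. By (4),
$$\xi_t=v_t+\sum_g\zeta_{t,g}\Pi_g(e_t+v_t),\qquad e_t=q_t-\sum_{j=1}^LW_j\xi_{t-j}.$$
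Let $\mathbb E_t$ denote expectation given all of $x$ and the variables $p_s,v_s$ with $s<t$. A variable determined by these is called *predictable* at $t$. The vector $e_t$ is predictable and $\mathbb E_t\xi_t=0$. For any predictable vector $c$,
$$\mathbb E_t(c^\top\xi_t)^2\le m\nu\|c\|^2+m\sum_g(c^\top\Pi_ge_t)^2.\tag{11}$$

Set $H_t=5H+16\tau2^{-t/L}$. Then $H_{t-j}\le2H_t$ for $j\le L$. Also $\mathrm{sd}(q_t)^2\le H_t$, by (10) for $t>L$ and because $\mathrm{sd}(q_t)^2\le8\tau$ for $t\le L$. For $t>\ell$ we have $H_t\le21H$, since $\tau2^{-\tau/L}\le\min(\tau,L)$. The constants $C$ in Steps 1 and 2 do not depend on $C_0$.

*Step 1: fourth moments.* We claim that for every $\mathcal J\subseteq\{1,\dots,L\}$ and every deterministic $u$,
$$\Big\|u^\top\Big(q_t-\sum_{j\in\mathcal J}W_j\xi_{t-j}\Big)\Big\|_{L^4}\le3\sqrt{H_t}\,\|u\|,\tag{12}$$
$$\|\mathbb E_t(u^\top\xi_t)^2\|_{L^2}\le CmH_t\|u\|^2,\qquad\mathbb E(u^\top\xi_t)^4\le Cm^3H_t^2\|u\|^4.\tag{13}$$

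First, (12) at time $t$ implies (13) at time $t$. The first bound follows from (11). For the second, put $\alpha_g=u^\top\Pi_g(e_t+v_t)$. By (12),
$$\Big\|\sum_g\alpha_g^2\Big\|_{L^2}\le\sum_g\|\alpha_g\|_{L^4}^2\le CH_t\|u\|^2.\tag{14}$$
Given the $\alpha_g$, the fourth moment of $\sum_g\zeta_{t,g}\alpha_g$ is at most $4m^3(\sum_g\alpha_g^2)^2$, which gives the second bound.

Next, assume (13) before time $t$. The Burkholder–Rosenthal inequality [16] states that martingale differences $d_s$ satisfy
$$\mathbb E\Big(\sum d_s\Big)^4\le C\,\mathbb E\Big(\sum\mathbb E_sd_s^2\Big)^2+C\sum\mathbb Ed_s^4.$$
For unit $u$ we have $\|W_j^\top u\|\le1/L$, so
$$\mathbb E\Big(\sum_{j\in\mathcal J}u^\top W_j\xi_{t-j}\Big)^4\le CH_t^2\left[(m/L)^2+(m/L)^3\right]\le H_t^2$$
when $C_0$ is large. Since $\|u^\top q_t\|_{L^4}\le3^{1/4}\sqrt{H_t}$, (12) follows. Both claims hold by induction.

*Step 2: mixed moments.* For deterministic vectors $a_s,a'_s$, put $\mathcal S=\sum_{s<t}H_s\|a_s\|^2\|a'_s\|^2$. We show by induction on $t$ that
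$$\mathbb E\Big(\sum_{s<t}(a_s^\top\xi_s)(a_s'^\top e_t)\Big)^2\le C_3\,mH_t\,\mathcal S\tag{15}$$
for an absolute constant $C_3$. The sum is empty for $t=1$. In general, put $W_j=0$ for $j>L$ and in the $s$-th summand write
$$e_t=\Big(q_t-\sum_{i<s}W_{t-i}\xi_i\Big)-W_{t-s}\xi_s-\sum_{s<i<t}W_{t-i}\xi_i.$$
This splits the sum into three parts.

The first part is a martingale in $s$. By (12), (13) and Cauchy–Schwarz, its second moment is at most $CmH_t\mathcal S$.

The second part is, up to sign, $\sum_{s=t-L}^{t-1}d_s$ with $d_s=(a_s^\top\xi_s)(a_s'^\top W_{t-s}\xi_s)$. By (13),
$$\|\mathbb E_sd_s\|_{L^2}\le CmH_s\|a_s\|\|a'_s\|/L,\qquad\|d_s\|_{L^2}\le Cm^{3/2}H_s\|a_s\|\|a'_s\|/L.$$
Apply Cauchy–Schwarz to the $L$ conditional means, and orthogonality to the terms $d_s-\mathbb E_sd_s$. The second moment is at most $C(m^2/L+m^3/L^2)H_t\mathcal S\le CmH_t\mathcal S$.

The third part is, up to sign, the martingale $\sum_{i=t-L}^{t-1}c_i^\top\xi_i$ with $c_i=\sum_{s<i}(a_s^\top\xi_s)W_{t-i}^\top a'_s$. Orthogonality gives $\mathbb E\|c_i\|^2\le Cm\mathcal S/L^2$. The induction hypothesis, applied with the vectors $\Pi_gW_{t-i}^\top a'_s$ and summed over $g$, gives
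$$\sum_g\mathbb E(c_i^\top\Pi_ge_i)^2\le2C_3mH_t\mathcal S/L^2.$$
By (11), this part has second moment at most $(m/L)(C+2C_3)mH_t\mathcal S$.

The left side of (15) is therefore at most $(C+6C_3m/L)mH_t\mathcal S$. The induction closes with $C_3=2C$ and $C_0\ge12$.

*Step 3: the statistic.* Let $\beta_k=\|B_k\|_*$. Standard deviation is convex in $(B_k)$, so we may assume $B_k=a_ka_k'^\top$ with $\|a_k\|=1$ and $\|a'_k\|=\beta_k$. Substitute $y=x+\xi$ in $\ell\sum_k\langle B_k,S^k\rangle$. All times involved lie in $(\ell,4\ell]$, where $H_t\le21H$. There are four kinds of terms.

(a) *Two factors $x$.* By the Gaussian fourth moment formula and (10), $\sum_t(a_k^\top x_t)(a_k'^\top x_{t+k})$ has variance at most $8\tau^2\beta_k^2\sum_{s,t}\sigma^{2|s-t|}\le C\ell\tau^3\beta_k^2$. The sum over $k$ has standard deviation at most $C\sqrt\ell\,\tau^{3/2}$.

(b) *One factor $x$ and one factor $\xi$.* These form a martingale $\sum_ic_i^\top\xi_i$. Each $c_i$ is a sum of vectors $(a_k^\top x_{i-k})a'_k$ and $(a_k'^\top x_{i+k})a_k$, with at most one of each per $k$. For one such vector, (12) bounds the expectation of the right side of (11) by $Cm\tau H\beta_k^2$. By Minkowski's inequality, the standard deviation is at most $C\sqrt{\ell\tau mH}$.

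(c) *Two factors $\xi$ at different times.* These form a martingale $\sum_ic_i^\top\xi_i$ with $c_i=\sum_k(a_k^\top\xi_{i-k})a'_k$, summed over $k\ge1$ with $\ell<i-k\le2\ell$. By (11), (13) and (15), $\mathbb E(c_i^\top\xi_i)^2\le Cm^2H^2\sum_k\beta_k^2$. The standard deviation is at most $CmH\sqrt{\ell/b}$.

(d) *The terms $a_0^\top(\xi_t\xi_t^\top-D_t-Q_v)a'_0$.* Drop the index $t$. Define $\alpha_g,\alpha'_g$ as in (14) with $u=a_0,a'_0$, and put $\xi'=\xi-v$. The term equals
$$a_0^\top(vv^\top-Q_v+v\xi'^\top+\xi'v^\top)a'_0+\sum_{g\ne g'}\zeta_g\zeta_{g'}\alpha_g\alpha'_{g'}+\sum_g\chi_g\alpha_g\alpha'_g,$$
where $\chi_g=(1+\zeta_g)^2/(1+\kappa_g)-2(1+\zeta_g)+1$. The $\chi_g$ are independent and centred, and $\|\chi_g\|_{L^2}\le m+2\sqrt m+1\le4m$. The term is thus a martingale difference.

Its first part has $L^2$ norm at most $C\sqrt m\,H\beta_0$. Given $e$ and $v$, each of the two sums has second moment at most $Cm^2\sum_g\alpha_g^2\sum_g\alpha_g'^2$. By (14), the total over $t$ has standard deviation at most $C\sqrt\ell\,mH\beta_0\le CmH\sqrt{\ell/b}$.

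The terms (b)–(d) are centred, which gives the formula for the mean. Since $b\le\tau$, we have $\sqrt{\tau mH}\le\tau^{3/2}+mH/\sqrt b$, which gives the bound. ∎

## APPENDIX B. MEDIANS, AND PROOF OF THEOREM 1

**Lemma 2.** *Let $(W,H)$ be admissible, $\ell\ge C_2\tau$, and let $\mathcal L$ have width $b\le\tau$. For fixed unit $u,u'$, the median of $u^\top\mathcal L(S)u'$ over a segment is within $\gamma(H,b)/4$ of $u^\top\mathcal L(\Sigma)u'$ with probability at least $1-e^{-K}$. The median estimate has operator norm error at most $\gamma(H,b)$ with probability at least $1-81^ne^{-K}$.*

*Proof.* Extend the blocks into the infinite past, and assign the innovation $x_t-Ax_{t-1}$ to time $t$. On block $j$ write $x=\sum_{h\ge0}x^{[h]}$, where $x^{[h]}$ is generated by the innovations of block $j-h$. Let $x^{\le h}$ be the partial sums.

For a Gaussian sequence $x'$, let $Z_j(x')$ be the statistic $u^\top\mathcal L(S)u'$ of block $j$ computed with state $x'$, minus its mean. Then $Z_j(x)=\sum_{h\ge1}\Delta_{j,h}$ almost surely, where
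$$\Delta_{j,1}=Z_j(x^{\le1}),\qquad\Delta_{j,h}=Z_j(x^{\le h})-Z_j(x^{\le h-1})\quad(h\ge2).$$

Each $x^{\le h}$ follows (1) within the block and is an independent summand of $x$. It therefore satisfies (10) with $\tau$ and $H$ in place of $2\tau$ and $5H$.

Put $\lambda=e^{-\ell/\tau}$, so that $\sigma^\ell\le\lambda\le\tau/\ell$. Let $h\ge2$ and $|\theta|\le\lambda^{1-h}$. At local time $t$, $x_t^{[h]}$ equals $A^{t+4\ell(h-1)}$ applied to one fixed random vector with covariance at most $\Sigma^0$. Hence
$$\theta^2\|\mathbb Ex_s^{[h]}x_t^{[h]\top}\|_2\le\tau\lambda\sigma^{|s-t|}.$$
The prediction residual of $\theta x^{[h]}$ has covariance norm at most $4\tau\lambda\le4H$. So $x^{\le h-1}+\theta x^{[h]}$ satisfies (10).

The variable $Z_j(x^{\le h-1}+\theta x^{[h]})$ is a quadratic polynomial in $\theta$. By Lemma 1, its $L^2$ norm is at most $s_0$ at $\theta=0$ and $\theta=\pm\lambda^{1-h}$. Its linear and quadratic coefficients thus have norms at most $s_0\lambda^{h-1}$ and $2s_0\lambda^{2(h-1)}$. It follows that
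$$\|\Delta_{j,h}\|_{L^2}\le3s_0\lambda^{h-1}\qquad(h\ge1).$$

Let $\epsilon_0=(2e)^{-4}$ and $E_{j,h}=\{|\Delta_{j,h}|>2^{-h}\gamma(H,b)/4\}$. For $C_1$ and $C_2$ large, Chebyshev's inequality gives $\mathbb P(E_{j,h})\le\epsilon_0^{2(h+1)}$. This event depends only on the innovations, multipliers and noise of the $h+1$ blocks in the interval $[j-h,j]$. Events with disjoint intervals are therefore independent.

If the median fails, then at least $K/2$ indices $j$ have some $E_{j,h}$ occurring. A minimal cover of these indices by the corresponding intervals splits into two disjoint families, by taking alternate intervals. One family has total length at least $K/4$. A union bound over such families bounds the failure probability by
$$\epsilon_0^{K/4}\Big(1+\sum_{h\ge1}\epsilon_0^{h+1}\Big)^K\le\epsilon_0^{K/4}2^K=e^{-K}.$$

If all medians on the net succeed, the minimizer of (5) is within $\gamma(H,b)/2$ of $\mathcal L(\Sigma)$ on the net. Passing to the operator norm costs a factor of 2. ∎

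**Proof of Theorem 1.** The map $\mathcal L(S)=S^k$ has width 1. Apply Lemma 2 with $(W,H)=(0,\tau+\nu)$, using a union bound over the $n^2$ entries for the first claim. In the cases where the output is zero,
$$\|\Sigma^k\|_2\le C\min\big(\tau,\ \tau^{3/2}\sqrt{K/T}\big).\tag{16}$$
Indeed, $\ell<C_2\tau$ implies $T\le C\tau K$, and $k>\ell\ge C_2\tau$ implies $\tau\sigma^k\le\tau e^{-\ell/\tau}\le\tau^{3/2}\ell^{-1/2}$. ∎

## APPENDIX C. PROOF OF THEOREM 2

We first show that well separated segments are nearly independent, however ill-conditioned $Q_w$ is.

**Lemma 3.** *Let $0<\epsilon<1$ and $h\ge C\tau(n+\log(\tau/\epsilon))$. The joint law of $(x_t)_{t\le0}$ and $(x_t)_{t\ge h}$ is within $\epsilon$ in total variation of the product of their laws.*

*Proof.* Since $A\Sigma^0A^\top\preceq\Sigma^0$, the range of $\Sigma^0$ is invariant under $A$. On this range, $\tilde A=(\Sigma^0)^{-1/2}A(\Sigma^0)^{1/2}$ is a contraction with eigenvalues $|\lambda_i|\le\sigma$. Let
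$$\beta(z)=\prod_i\frac{z-\lambda_i}{1-\bar\lambda_iz}=\sum_{j\ge0}\beta_jz^j.$$
By Cayley–Hamilton, $\beta(\tilde A)=0$. On the circle $|z|=\varrho:=1+1/(2\tau)$, each factor has modulus at most $(\varrho-\sigma)/(1-\varrho\sigma)\le3$. Thus $|\beta_j|\le3^n\varrho^{-j}$.

The function $f(z)=z^h-\beta(z)\sum_{j\le h}\bar\beta_jz^{h-j}$ satisfies $f(\tilde A)=\tilde A^h$. On the unit circle $|\beta|=1$, so $|f|\le\sum_{j>h}|\beta_j|$ there. Von Neumann's inequality, $\|f(\tilde A)\|_2\le\max_{|z|=1}|f(z)|$, gives
$$\|\tilde A^h\|_2\le2\tau3^n\varrho^{-h}\le\epsilon/(2\sqrt n).$$
By the Markov property, the mutual information between the two halves is
$$-\tfrac12\log\det\big(I-\tilde A^h(\tilde A^h)^\top\big)\le n\|\tilde A^h\|_2^2.$$
Pinsker's inequality completes the proof. ∎

**Lemma 4.** *Suppose every median estimate in Section 3.2.1 has error at most $\gamma=\gamma(H,b)$. Then (7) has error at most $14r$. If $b=L$, the solution of (8) satisfies $\mathrm{sd}(x_t-\sum_jW'_jx_{t-j})^2\le169r$.*

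Here all moments refer to the stationary process, with the estimated matrices held fixed.

*Proof.* By (6), $\mathcal C$ is a compression of the block diagonal matrix with blocks $F(\omega)$. Hence $\|\hat{\mathcal C}-\mathcal C\|_2\le2\gamma$.

Since $\|A\|_2\le1$ and $\|Q_w\|_2\le1$, we have $\mathrm{sd}(x_t-A^jx_{t-j})^2\le j$. This has two consequences.

- The vector $X_t$ is a linear function of $x_{t-b}$ plus an independent vector with covariance norm at most $b$. So the $(n+1)$-th largest eigenvalue of $\mathcal C$ is at most $b$, and $\mathrm{sd}((I-VV^\top)X_t)^2\le b+4\gamma$. (For $b=1$ this projection is zero.)
- The matrix $\mathcal A=b^{-1/2}[A\ A^2\ \cdots\ A^b]$ satisfies $\|\mathcal A\|_2\le1$ and $\mathrm{sd}(x_t-\mathcal AX_t)^2\le b$.

Together these give $\mathrm{sd}(x_t-\mathcal AV\bar x_t)^2\le4r$.

Write $\Lambda=\hat U+2rI=U+E$, where $rI\preceq E\preceq3rI$, and put $M_*=G_0^\top\Lambda^{-1}$. For every $M$,
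$$\mathrm{Cov}(x_t-M\bar x_t)+MEM^\top=\Sigma^0-M_*G_0+(M-M_*)\Lambda(M-M_*)^\top.$$
Taking $M=\mathcal AV$ gives $\Sigma^0-M_*G_0\preceq7rI$. Taking $M=M_*$ then gives
$$\|\Sigma^0-M_*G_0\|_2\le7r,\qquad\|M_*\|_2^2\le7,\qquad\mathrm{sd}(x_t-M_*\bar x_t)^2\le7r.$$
Since $\hat M-M_*=(\hat G_0-G_0)^\top\Lambda^{-1}$, we also have
$$\|\hat M-M_*\|_2\le1,\qquad\|(\hat M-M_*)G_0\|_2\le\sqrt7\,r,\qquad\mathrm{sd}((\hat M-M_*)\bar x_t)^2\le r.$$
Now $G_k=G_0(A^k)^\top$, so
$$\hat\Sigma^k-\Sigma^k=\hat M(\hat G_k-G_k)+(\hat MG_0-\Sigma^0)(A^k)^\top.$$
Its norm is at most $(8+2\sqrt7)r\le14r$.

For the second claim, the bounds above give $\mathrm{sd}(x_t-\hat MV^\top X_t)\le4\sqrt r$ and $\|\mathcal A-\hat MV^\top\|_2\le5$. Also $\mathcal C\preceq\hat{\mathcal C}+rI\preceq\mathcal C+2rI$. The feasible point $W'_j=A^j/L$ of (8) therefore has objective at most $25r+50r$. Any feasible point with objective at most $76r$ satisfies
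$$\mathrm{sd}\Big(x_t-\sum_jW'_jx_{t-j}\Big)\le(4+\sqrt{76})\sqrt r\le13\sqrt r.\qquad∎$$

**Proof of Theorem 2.** If $\ell<C_2\tau$ or $k>\ell$, then (16) applies. Otherwise $\eta\le\tau^{-1/2}$ and $\eta\le C\sqrt{d/T}$. The retained segments are $4\ell K$ steps apart. By three applications of Lemma 3, we may treat them as independent at a cost of $\delta/2$ in probability. We can then condition on $W$ and $V$ when analysing a later segment.

*Accuracy of the medians.* Every map estimated in Section 3.2.1 has width $b$. For the real and imaginary parts of $F(\omega)$, each of the $b$ coefficients has nuclear norm at most $2/b$. Writing $V_j$ for the blocks of $V$, the other maps are
$$U=\frac1b\sum_{i,j}V_i^\top\Sigma^{i-j}V_j,\qquad G_k=\frac1{\sqrt b}\sum_jV_j^\top\Sigma^{k+j}.$$
For these the claim follows from $\sum_j\|V_ju\|^2=1$ and Cauchy–Schwarz. All lags are at most $k+b\le2\ell$.

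At most $14\tau$ matrices are estimated. Provided the pairs used are admissible, Lemma 2 shows that all estimates are accurate except with probability $14\tau\,81^ne^{-K}\le\delta/2$.

*Step 3 of the estimator.* For an admissible $(W,H)$, the error is at most
$$C\min\{\tau,\ \tau^{3/2}\eta+\phi(mH\eta)\}.\tag{17}$$
This follows from Lemma 2 if $a\le1$, from Lemma 4 if $1<a\le\tau^{3/2}$, and from $\|\Sigma^k\|_2\le\tau$ otherwise. Taking $H=\tau+\nu$ proves the claim for unrecorded $P_t$. Assume now that $P_t$ is recorded.

*If Step 2 is skipped.* If $L>\tau$ or $\nu>\tau$, then $N_0\le CN$. Otherwise $\eta>m^2\tau^{-5/2}$, and
$$\phi(N_0\eta)^3\le4m^2\tau^2\eta^2\le4(\tau^{3/2}\eta)^3.$$
In both cases (17) is at most $CR(N,d)$.

*If Step 2 is run.* Here $m\le L\le\tau$, $\nu\le\tau$ and $\eta\le m^2\tau^{-5/2}$. Thus
$$r=L+2\gamma(\tau+\nu,L)\le L+C\big(m^2/\tau+m^{5/2}/\tau^{3/2}\big)\le Cm.$$
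The new pair is admissible by Lemma 4, since $r\ge L$ and $r\ge\tau^{3/2}\eta\ge\tau^2/\ell$. It has $mH\le Cm(m+\nu)=CN$. Again (17) is at most $CR(N,d)$. ∎

## APPENDIX D. PROOF OF THEOREM 3

We first bound the information carried by three sensors. Let $o=(1,1,1)^\top/\sqrt3$, and let $O$ rotate the plane $o^\perp$ by the angle $\pi\sqrt2$. For real $2\le b\le\tau$, let $A_\circ$ act as $1-1/b$ on $o$ and as $\sigma O$ on $o^\perp$.

Consider the stationary process in $\mathbf R^3$ with parameters $(A_\circ,I/2)$, observed as in Theorem 3. A *site* is a pair (time, coordinate). Let $\Omega$ be the set of observed sites and $\Theta$ the covariance of the observations given $\Omega$. Let $J$ be $\Theta^{-1}$ padded with zeros to size $3T\times3T$.

**Lemma 5.** $\|\mathbb EJ\|_2\le C/N$.

*Proof.* If $\nu>0$, then $\Theta\succeq\nu I$ gives $\mathbb EJ\preceq(\rho/\nu)I$. It remains to prove $\mathbb EJ\preceq(C\rho/h)I$ with $h=\min(\tau,m)$.

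*Reduction to interpolation.* For a finitely supported path $\psi:\mathbf Z\to\mathbf R^3$, define the energy $\mathcal E(\psi)=\sum_s\|\psi_{s+1}-A_\circ\psi_s\|^2$. If $\psi$ agrees with $\mu\in\mathbf R^{3T}$ on $\Omega$, then
$$\mu^\top J\mu\le2\mathcal E(\psi).\tag{18}$$
To see this, let $\mathcal T$ map a square-summable innovation sequence to the resulting states on $\Omega$. Then $\Theta\succeq\frac12\mathcal T\mathcal T^*$, and $\mu_\Omega$ is the image under $\mathcal T$ of a sequence with squared norm $\mathcal E(\psi)$.

*One path per site.* For each observed site $(t,i)$ we build a path equal to 1 there and to 0 at all other observed sites. The unit spike at $(t,i)$ always works and has energy at most 2. Lower energies come from the *tents*
$$\psi_s=(1-|s-t|/\varrho)_+\,O^{s-t}w,\qquad w\in o^\perp,\quad1\le\varrho\le h.$$
The energy of a tent has at most $4\varrho$ nonzero terms, each at most $(2\|w\|/\varrho)^2$. So $\mathcal E(\psi)\le16\|w\|^2/\varrho$.

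Let $\bar e_j$ be the projection of the $j$-th coordinate vector on $o^\perp$, so $\|\bar e_j\|^2=2/3$. The tent's value at $(s,j)$ is proportional to $w^\top O^{t-s}\bar e_j$. The angle between $O^{t-s}\bar e_j$ and $\bar e_i$ is $\vartheta_{s,j}=\pi\sqrt2(t-s)+\vartheta'_{ij}$, where $\vartheta'_{ij}$ does not depend on $s$.

For $\lambda\in\{1,2,4,\dots\}$ with $\lambda\le h$, call the site *$\lambda$-good* if one of the following holds.

1. No other observed site has $|s-t|<\lambda$.
2. Exactly one other observed site $(s,j)$ has $|s-t|<\sqrt{\lambda h}$, and $\sin^2\vartheta_{s,j}\ge\sqrt{\lambda/h}$.

In case 1, take $\varrho=\lambda$ and $w=\frac32\bar e_i$. In case 2, take $\varrho=\sqrt{\lambda h}$ and $w\perp O^{t-s}\bar e_j$ with $w^\top\bar e_i=1$, so that $\|w\|^2=3/(2\sin^2\vartheta_{s,j})$. In both cases the tent has the required values and energy at most $24/\lambda$.

*Expected energy.* For integers $q\ne0$, we have $\mathrm{dist}(q\sqrt2,\mathbf Z)\ge1/(4|q|)$, because $|2q^2-p^2|\ge1$ for all integers $p$. The numbers $\sqrt2(t-s)$ with $|s-t|<\lambda$ are thus $1/(8\lambda)$-separated modulo 1. So at most $3(1+8\lambda\epsilon)$ sites with $|s-t|<\lambda$ have $|\sin\vartheta_{s,j}|<\epsilon$.

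A site that is not $\lambda$-good has an observed neighbour within time $\lambda$. Either that neighbour has $|\sin\vartheta_{s,j}|<(\lambda/h)^{1/4}$, or there is a second neighbour within time $\sqrt{\lambda h}$. Since $\rho\le1/h$, the probability of this, given that $(t,i)$ is observed, is at most
$$C\rho\big(1+\lambda(\lambda/h)^{1/4}\big)+C\rho^2\lambda\sqrt{\lambda h}\le C\big(1/h+(\lambda/h)^{5/4}\big).$$
Let $\psi^{t,i}$ be the tent for the largest good $\lambda$, or the spike if there is none. Summing over dyadic $\lambda\le h$,
$$\mathbb E\big[\mathcal E(\psi^{t,i})\mid(t,i)\in\Omega\big]\le\frac Ch+C\sum_\lambda\frac1\lambda\Big(\frac1h+\frac{\lambda^{5/4}}{h^{5/4}}\Big)\le\frac Ch.$$

*Combining the paths.* Each path is supported on a time interval containing at most three observed sites. Fix a time $s$. Among the paths covering $s$ whose sites lie at or after $s$, the one with the latest site covers all their sites. So there are at most three of them, and likewise on the other side of $s$.

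Each term of $\mathcal E$ therefore involves at most 12 paths. Applying (18) to $\sum_\Omega\mu_{t,i}\psi^{t,i}$ gives
$$\mu^\top J\mu\le24\sum_{(t,i)\in\Omega}\mu_{t,i}^2\,\mathcal E(\psi^{t,i}).$$
The expectation is at most $C\rho\|\mu\|^2/h$. ∎

**Proof of Theorem 3.** Put $d_0=n+\log(1/\delta)$, $\eta_0=\sqrt{d_0/T}$ and $f_k(a)=a^k/(1-a^2)$.

*Reduction to testing.* Suppose we have a model $\mathbb P_0$ and models $\mathbb P_u$, indexed by the unit vectors of a space of dimension at least $n/8$, with these properties:

- $\mathrm{KL}(\mathbb P_u\|\mathbb P_0)\le c_0d_0$ for a small absolute constant $c_0$;
- $\|\Sigma_u^k-\Sigma_0^k\|_2\ge\Delta$;
- $\|\Sigma_u^k-\Sigma_{u'}^k\|_2\ge\Delta/2$ whenever $|u^\top u'|\le1/2$.

Then under one of these models the error is at least $\Delta/4$ with probability greater than $\delta$. This follows from two standard bounds [17, Chapter 2].

If $n$ is below a fixed constant or below $\log(1/\delta)$, then $\mathrm{KL}\le\frac14\log(1/\delta)$. Any test between $\mathbb P_0$ and $\mathbb P_u$ has maximal error probability at least $\frac14e^{-\mathrm{KL}}>\delta$.

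Otherwise, choose $e^{cn}$ unit vectors with pairwise $|u^\top u'|\le1/2$. Fano's inequality gives error probability at least $1-(2c_0n+\log2)/(cn)\ge1/2$.

We now give two such families. In both, $c_1\le1/2$ is a sufficiently small absolute constant.

*First family.* Take $Q_w=I$, $A_0=\sigma I$ and $A_u=\sigma I-\alpha uu^\top$, with $\alpha=c_1\min(1/\tau,\eta_0/\sqrt\tau)$. Even when the states are fully observed, the initial state contributes at most $2\alpha^2\tau^2$ to the divergence, and each transition at most $\alpha^2\tau/2$. The total is at most $Cc_1^2d_0$.

We have $\Sigma_0^k-\Sigma_u^k=(f_k(\sigma)-f_k(\sigma-\alpha))uu^\top$, and $f_k'\ge\tau^2/18$ on $[\sigma-\alpha,\sigma]$. Since $\|uu^\top-u'u'^\top\|_2^2=1-(u^\top u')^2$, we may take
$$\Delta=c\min(\tau,\tau^{3/2}\eta_0).\tag{19}$$

*Second family.* Form $\lfloor n/3\rfloor$ triples of coordinates, numbered from 0, and set any remaining coordinates of the state to zero. Let $u_\circ\in\mathbf R^{\lfloor n/3\rfloor}$ be the coordinate vector with index 0. For unit $u\perp u_\circ$, put $E_u=u_\circ u^\top+uu_\circ^\top$. Take
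$$A=I\otimes A_\circ,\qquad Q_0=\tfrac12I,\qquad Q_u=\tfrac12\big(I+\alpha E_u\otimes oo^\top\big),\qquad\alpha=c_1\min\big(1,N\eta_0b^{-3/2}\big).$$
These models satisfy the constraints, and
$$\Sigma_u^k-\Sigma_0^k=\tfrac\alpha2f_k(1-1/b)\,E_u\otimes oo^\top.$$
Since $f_k(1-1/b)\ge b/4$ and $\|E_u-E_{u'}\|_2=\|u-u'\|$, we may take $\Delta=\alpha b/8$.

Given the sampling pattern, let $\Theta_0$ and $\Theta_u$ be the covariances of the observations in the triples. The inequalities $\frac12Q_0\preceq Q_u\preceq\frac32Q_0$ carry over to $\Theta_0$ and $\Theta_u$. Since $a-\log(1+a)\le a^2$ for $|a|\le1/2$, the conditional divergence is at most
$$\tfrac12\mathrm{Tr}\Big[\big(\Theta_0^{-1}(\Theta_u-\Theta_0)\big)^2\Big]=\alpha^2\sum_{i\ge1}u_i^2\,\mathrm{Tr}(J_0\Gamma J_i\Gamma).$$
Here $J_i$ is the matrix $J$ of triple $i$, and $\Gamma=\frac12[f_{|s-t|}(1-1/b)]_{s,t\le T}\otimes oo^\top$, which satisfies $\|\Gamma\|_F^2\le Tb^3$. The $J_i$ are independent, so Lemma 5 gives
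$$\mathrm{KL}(\mathbb P_u\|\mathbb P_0)\le\alpha^2\|\mathbb EJ\|_2^2\|\Gamma\|_F^2\le C\alpha^2Tb^3/N^2\le Cc_1^2d_0.$$

Choose $b$ to be the point of $[2,\tau]$ nearest to $(N\eta_0)^{2/3}$. Then
$$\Delta=\tfrac{c_1}8\min\big(b,\ N\eta_0/\sqrt b\big)\ge c\min\big(\tau,\phi(N\eta_0)\big).\tag{20}$$
The larger of (19) and (20) is at least $cR(N,d_0)$. ∎

## APPENDIX E. PROOF OF THEOREM 4

We use the following result [15, Theorem 3.1 and Remark 2]. Let $Y_1,\dots,Y_{K'}$ be iid symmetric $2n\times2n$ matrices with $\|\mathbb EY_1^2\|_2\le\varsigma^2$. For $t>0$, put $\theta=\sqrt{t/K'}/\varsigma$, and apply $\psi(a)=\mathrm{sign}(a)\log(1+|a|+a^2/2)$ to eigenvalues. Then, with probability at least $1-4ne^{-t/2}$,
$$\Big\|\frac1{K'\theta}\sum_j\psi(\theta Y_j)-\mathbb EY_1\Big\|_2\le\varsigma\sqrt{t/K'}.\tag{21}$$

Let $t_0=\log(nT/\delta)$, $K'=\lceil Ct_0\rceil$, $K=2K'\lceil\log_2(2T)\rceil$ and $\ell=\lfloor T/(32K)\rfloor$. Return zero if $k>\ell$ or $\ell<C\tau(n+t_0)$. In the latter case $T\le C\tau nt_0^3$, so in both cases the claimed bound holds as in (16).

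Otherwise $\tau\le T$. Discard every second block. By Lemma 3 with $\epsilon=\delta/(2T)$, the remaining blocks may be treated as independent at a cost of $\delta/2$.

Let $\mathcal L$ have width $b$, let $M=\mathcal L(\Sigma)$, and let $M_j$ be the value of $\mathcal L(S)$ in block $j$. Then $\|M\|_2\le2\tau$ and $\mathbb EM_j=M$. Summing the variance bound of Lemma 1 over an orthonormal basis shows that $\mathbb E(M_j-M)(M_j-M)^\top$ and $\mathbb E(M_j-M)^\top(M_j-M)$ both have norm at most $ns_0^2$.

Suppose $\tilde M$ has error at most a known number $\epsilon$. On $K'$ unused blocks, apply (21) to
$$Y_j=\begin{pmatrix}0&M_j-\tilde M\\(M_j-\tilde M)^\top&0\end{pmatrix},\qquad\varsigma=\sqrt n\,s_0+\epsilon,\qquad t=K'/16,$$
and add the upper right block of the resulting estimate to $\tilde M$. The new error is at most $(\sqrt n\,s_0+\epsilon)/4$, except with probability $4ne^{-K'/32}$. Starting from $\tilde M=0$ and $\epsilon=2\tau$, the error after $\lceil\log_2(2T)\rceil$ rounds is at most $C\sqrt n\,s_0$. The failure probabilities over all rounds and all maps sum to at most $\delta/2$.

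This procedure replaces the median estimate, with $\eta=\sqrt{n/\ell}$ used throughout Section 3.2. The proof of Theorem 2 needs only $\ell^{-1/2}\le\eta\le\tau^{-1/2}$ and $\eta\le C\sqrt{d/T}$, and these hold with $d=nt_0^3$. Finally, the proof of Lemma 4 shows that (8) need only be solved to additive accuracy $r$. Every step therefore runs in polynomial time. ∎
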